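# A Short Proof of the Regret Bound for Bayesian Optimization on Expanding Search Spaces, with a Corrected Squared Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization can be run without a known search space by moving a box and slowly enlarging it. Nguyen, Tran, Gupta and Le state a regret bound for such an algorithm under a stationary Gaussian process prior with a tail bound on the derivatives, together with rates for the information gain on the growing box. We give a short, self-contained proof. One application of the Borel–Cantelli lemma yields their regret inequality, without its two additive terms, for all horizons beyond a deterministic but non-explicit threshold. One Taylor expansion bounds the information gain for both squared exponential and Matérn kernels. For Matérn kernels this improves the stated rate. For squared exponential kernels the stated rate $O((\ln T)^{d+1})$ is false, and we prove that the true order is $(\ln T)^{3d/2+1}$. The regret rate inferred from the incorrect estimate nevertheless remains valid.

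**Keywords:** Bayesian optimization · Gaussian process · Unknown search space · Information gain.

## 1 Introduction

Bayesian optimization (BO) maximizes a costly function by choosing each evaluation with the help of a Gaussian process (GP) model. Its classical guarantees concern a domain fixed in advance [11]. The algorithm of [7] removes this requirement. It steers a box using earlier tasks, widens the box by an amount proportional to $1/t$ in round $t$, and maximizes an upper confidence bound inside it. Theorem 1 of [7] bounds the cumulative regret of this algorithm.

Two matters make the usual analysis of such an algorithm laborious.

1. **The early rounds.** One locates the time at which the box captures the optimum and treats the rounds before and after it separately. The discretization must also be matched to a Lipschitz constant and a failure probability.
2. **The information gain.** The standard estimates pass through the spectrum of the kernel operator on a fixed domain. Here they are needed on a domain whose diameter grows.

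In this paper we avoid both. First, we show that the total excess of the regret over the confidence widths is finite almost surely. The slack in the first round then pays for all of it, so there is no capture time or Lipschitz constant to compute. Second, we write a stationary kernel as an average of plane waves and approximate each low-frequency wave by one polynomial on the whole box. Hadamard's inequality turns this into an information gain bound with explicit dependence on the diameter.

The whole proof is Appendix A. It uses no result from the BO literature and no eigenvalue estimate. One clause of the original theorem cannot be proved because it is false: the squared exponential (SE) information gain is not $O((\ln T)^{d+1})$ on the growing box. We replace that clause by the sharp order.

## 2 Related works

The GP-UCB analysis is due to [11]. We reuse its comparison of upper confidence bounds at a grid point and its summation of posterior variances, and we reprove both. Expanding search spaces are studied in [10, 4]. [12] introduce expansion at a harmonic or faster rate, prove that the box reaches the optimum, and adapt the argument of [11]. Theirs is the closest predecessor of the theorem in [7]. The appendix of [7] was not available to us, so our comparison of methods is with [11, 12]. [14] gives almost-sure regret bounds with random constants on a fixed cube. We use an almost-sure estimate of that kind to obtain the high-probability bound with its prescribed constant.

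For the information gain, [11] combine a greedy argument, a discretization and operator eigenvalue estimates from [9]. [13] split the kernel into a low-rank part and a small remainder, assuming uniformly bounded eigenfunctions. [5] obtain sharp rates on a fixed cube without that assumption, using sampling inequalities for Matérn kernels and Chebyshev expansions for SE kernels. Closest to our lemma, [6, Appendix C.1] discard high frequencies and expand the remaining exponential to a fixed degree on a small cube. The low-rank principle and the expansion of plane waves are therefore not ours. Our simplification is to let the degree grow with the product of diameter and frequency. One expansion then covers the whole box and both kernel families, with no partition.

The influence of the domain size is known in other settings. [3] account for the volume of a logarithmically growing domain in the SE information gain. [1] find the scaling $R^d(\ln n)^{d/2}$ for the effective dimension of Gaussian kernel matrices on large cubes of radius $R$, which agrees with our corrected rate. Our lower bound uses the classical Fourier estimate for kernel matrices on a grid; see [2].

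## 3 Preliminaries

Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$ have continuous sample paths and a stationary covariance $k(x-x')$, with $\kappa=k(0)>0$. Observations carry independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

Given the history before round $t$, the value of $f$ at any point $x$ determined by that history is normal with mean $\mu_{t-1}(x)$ and variance $\sigma_{t-1}^2(x)$. We have $0<\sigma_{t-1}^2(x)\le\kappa$. Positivity holds because $f(x)$ minus any linear combination of noisy observations has positive variance. The acquisition function is

$$u_t(x)=\mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x).$$

The maximum information gain of a set $D$ is

$$\gamma_T(D)=\sup_{p_1,\dots,p_T\in D}\tfrac12\ln\det(I+\sigma^{-2}K),\qquad K=[k(p_i-p_j)]_{i,j\le T}.$$

By Bochner's theorem there is a random vector $\omega\in\mathbb R^d$ with $k(x)=\kappa\,\mathbb E\,e^{i\omega\cdot x}$. For length-scale $\ell$ its law is as follows [8, Section 4.2].

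- For the SE kernel, $\omega\sim\mathcal N(0,\ell^{-2}I)$. Hence $\mathbb P(|\omega|>\Omega)\le 2d\,e^{-\ell^2\Omega^2/(2d)}$.
- For the Matérn kernel, $\omega$ has density proportional to $(2\nu/\ell^2+|\omega|^2)^{-\nu-d/2}$. Hence $\mathbb P(|\omega|>\Omega)=O(\Omega^{-2\nu})$.

Here $|\cdot|$ is the Euclidean norm. Implied constants may depend on every fixed parameter, but not on $t$ or $T$.

## 4 Problem Setting

**The algorithm.** The earlier tasks and the initial design are treated as fixed. They determine a bounded box $\overline{\mathcal X}_0=\prod_i[a^{(i)},b^{(i)}]$. Let $w_1,\dots,w_d>0$ be the side lengths of the initial search box.

In round $t$, the algorithm of [7] uses the history to choose a centre $c_t''\in\overline{\mathcal X}_0$. It forms the box $\hat{\mathcal X}_t$ with this centre and side lengths $w_ih_t$, where

$$h_t=\theta+\sum_{j=1}^t\frac1j,\qquad\theta\in\{0,1\}.$$

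It then evaluates a measurably chosen maximizer $x_t$ of $u_t$ over $\hat{\mathcal X}_t$. The rule for choosing the centre plays no role below. The box covering all possible search spaces up to time $T$ is

$$\mathcal C_T=\prod_{i=1}^d\Big[a^{(i)}-\tfrac12w_ih_T,\ b^{(i)}+\tfrac12w_ih_T\Big].$$

The parameter $\theta$ reconciles two indexings in [7]. The expansion rule there gives $\theta=1$, while the formula printed for the covering box corresponds to $\theta=0$. We treat both, always taking $\mathcal C_T$ to be the covering box. Its sides have length $\Theta(\ln T)$.

**The regret.** Let $\mathcal X\subseteq\mathbb R^d$ be the unknown search space, a region with nonempty interior. Put

$$r_t=f(x^*)-f(x_t),\qquad R_T=\sum_{t\le T}r_t.$$

In [7], $x^*$ is an optimum assumed not to lie at infinity. We allow any random point $x^*\in\mathbb R^d$, which may depend on $f$. This includes a maximizer over $\mathcal X$ or over $\mathbb R^d$, whenever one exists.

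**The constants.** Given $s_1,s_2>0$ and $\delta\in(0,1)$, we complete the notation of [7] with the conventions of [11]:

$$\pi_t=\frac{\pi^2t^2}{6},\qquad L=s_2\sqrt{\ln(4ds_1/\delta)}>0,\qquad C_1=\frac{8\kappa}{\ln(1+\kappa/\sigma^2)}.$$

For $\kappa\le1$, this $C_1$ is at most the usual constant $8/\ln(1+\sigma^{-2})$. The exploration parameter of [7] is

$$\beta_t=2\ln(4\pi_t/\delta)+4d\ln\big(dLt(1+\ln t)\big).\tag{1}$$

If the right side is negative, which can happen for only finitely many $t$, we set $\beta_t=0$. The sequence $\beta_t$ is nondecreasing and tends to infinity.

## 5 Regret Analysis

The main result is the following.

**Theorem 1.** *In the setting of Sections 3 and 4, suppose that*

$$\mathbb P\Big[\sup_{x\in\mathcal X}|\partial f/\partial x_i|>\lambda\Big]\le s_1e^{-(\lambda/s_2)^2}\qquad(\lambda>0,\ 1\le i\le d).\tag{2}$$

*Fix $\delta\in(0,1)$ and choose $\beta_t$ by (1). There is a deterministic $T_0$ such that, with probability at least $1-\delta$, every $T>T_0$ satisfies*

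$$R_T\le\sqrt{C_1T\beta_T\gamma_T(\mathcal C_T)}.\tag{3}$$

*In particular, on the same event,*

$$R_T\le\sum_{t=1}^{T_0}L\|x^*-c_t''\|_1+\sqrt{C_1T\beta_T\gamma_T(\mathcal C_T)}+\frac{\pi^2}{6}.\tag{4}$$

*The information gain satisfies the following bounds, which do not require (2).*

- *For SE kernels, $\gamma_T(\mathcal C_T)=O\big((\ln T)^{3d/2+1}\big)$.*
- *For Matérn kernels with $\nu>0$, $\gamma_T(\mathcal C_T)=O\big(T^{\frac{d}{2\nu+d}}(\ln T)^{d+1}\big)$.*

Inequality (4) is the one stated in [7]. The Matérn estimate implies the rate $O\big(T^{d(d+1)/(2\nu+d(d+1))}\big)$ stated there for $\nu>1$, because

$$\frac{d}{2\nu+d}<\frac{d}{2\nu/(d+1)+d}=\frac{d(d+1)}{2\nu+d(d+1)}.$$

Since $\beta_T=O(\ln T)$, the bound (3) is sub-linear for both kernel families in every dimension. **Appendix A contains the complete proof of Theorem 1.** The next two subsections compare it with the original statement and are not needed for that proof.

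### 5.1 The Squared Exponential Rate

Our SE exponent is larger than the exponent $d+1$ claimed in [7]. It cannot be lowered.

**Proposition 2.** *For every SE kernel and every $d\ge1$, we have $\gamma_T(\mathcal C_T)=\Theta\big((\ln T)^{3d/2+1}\big)$. In particular, $\gamma_T(\mathcal C_T)$ is not $O((\ln T)^{d+1})$.*

The error does not invalidate the regret rate inferred from it. The reason lies in the prior. SE and Matérn sample paths are unbounded on $\mathbb R^d$, so the algorithm eventually does better than any single point.

**Corollary 3.** *Under the assumptions of Theorem 1, let $k$ be an SE or Matérn kernel. There is a deterministic $T_1$ such that, with probability at least $1-\delta$, we have $R_T\le0$ for all $T>T_1$.*

For these kernels and large $T$, inequality (4) thus remains true when $\gamma_T(\mathcal C_T)$ is replaced by the rates printed in [7]. Both statements are proved in Appendix B.

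### 5.2 The Threshold $T_0$

Like the theorem in [7], Theorem 1 asserts only that $T_0$ exists. Our threshold is a quantile of a random variable, and it may be much later than the time at which the box captures $x^*$. If that particular time is wanted, the classical argument of [11, 12] supplies it once $\beta_t$ is large enough for the box widths.

**Proposition 4.** *Under the assumptions of Theorem 1, suppose also that $\mathcal X$ is a closed, possibly unbounded, box containing $\overline{\mathcal X}_0$ and $x^*$, and that $dL\ge\max\{1,2w_1,\dots,2w_d\}$. With probability at least $1-\delta$, inequality (4) holds for all integers $T>T_0\ge0$ such that $x^*\in\hat{\mathcal X}_t$ for every $t>T_0$.*

The condition on $L$ can always be met by increasing $s_2$. It plays the role of the width factor that appears in the exploration parameter of [12] and is absent from (1). The proof is in Appendix C.

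## Appendix A Proof of Theorem 1

### A.1 The Regret Bound

**Step 1: the sample path is locally Lipschitz.** Take an open cube $Q\subseteq\mathcal X$. By (2), the partial derivatives of $f$ are almost surely bounded on $Q$, so $f$ is Lipschitz on $Q$. By continuity, this property depends on only countably many values of $f$. Stationarity therefore gives it, almost surely, on every rational translate of $Q$. These translates cover $\mathbb R^d$.

**Step 2: the excess regret is summable.** Let $G_t=t^{-2}\mathbb Z^d\cap[-\ln t,\ln t]^d$. At a point $x$ determined by the history before round $t$, the inequality

$$|f(x)-\mu_{t-1}(x)|\le\beta_t^{1/2}\sigma_{t-1}(x)\tag{5}$$

fails with probability at most $e^{-\beta_t/2}$, by the Gaussian tail bound. By (1), it fails somewhere on $G_t\cup\{x_t\}$ with probability at most

$$\big((2t^2\ln t+1)^d+1\big)\,\frac{\delta}{4\pi_t}\,\big(dLt(1+\ln t)\big)^{-2d}=O(t^{-2}).$$

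By the Borel–Cantelli lemma, almost surely (5) holds on $G_t\cup\{x_t\}$ for all large $t$.

Fix such an outcome for which Step 1 also holds, and round $x^*$ down coordinatewise to $z_t\in t^{-2}\mathbb Z^d$. The boxes $\hat{\mathcal X}_t$ have bounded centres and sides tending to infinity, so $z_t\in G_t\cap\hat{\mathcal X}_t$ for all large $t$. For all large $t$, therefore,

$$f(z_t)\le u_t(z_t)\le u_t(x_t)\le f(x_t)+2\beta_t^{1/2}\sigma_{t-1}(x_t).\tag{6}$$

Step 1 gives $f(x^*)-f(z_t)=O(t^{-2})$, with a constant depending on the outcome. Writing $s_+=\max\{s,0\}$, we conclude that

$$A=(r_1)_++\sum_{t\ge2}\big(r_t-2\beta_t^{1/2}\sigma_{t-1}(x_t)\big)_+<\infty\quad\text{almost surely.}$$

**Step 3: the first round pays for the excess.** The random variable $A/\sigma_0(x_1)$ is almost surely finite, and $\beta_t\to\infty$. Hence there is a deterministic $T_0$ with

$$\mathbb P\big[A\le2\beta_{T_0}^{1/2}\sigma_0(x_1)\big]\ge1-\delta.$$

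On this event, monotonicity of $\beta_t$ gives, for every $T>T_0$,

$$R_T\le A+2\beta_T^{1/2}\sum_{t=2}^T\sigma_{t-1}(x_t)\le2\beta_T^{1/2}\sum_{t=1}^T\sigma_{t-1}(x_t).\tag{7}$$

**Step 4: summing the variances.** This step is the computation of [11]. Let $K$ be the kernel matrix of $x_1,\dots,x_T\in\mathcal C_T$. The $t$-th pivot in Gaussian elimination of $I+\sigma^{-2}K$ is $1+\sigma^{-2}v_t$, where $v_t$ is the posterior variance at $x_t$ for the design $x_1,\dots,x_{t-1}$. Including the initial design only lowers this variance, so $\sigma_{t-1}^2(x_t)\le v_t\le\kappa$.

By concavity, $v\le\frac{C_1}{8}\ln(1+\sigma^{-2}v)$ for $v\in[0,\kappa]$. The Cauchy–Schwarz inequality now gives

$$\Big(2\sum_{t=1}^T\sigma_{t-1}(x_t)\Big)^2\le4T\sum_{t=1}^Tv_t\le\frac{C_1T}{2}\ln\det(I+\sigma^{-2}K)\le C_1T\gamma_T(\mathcal C_T).\tag{8}$$

Together, (7) and (8) prove (3). Adding two nonnegative terms gives (4).

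### A.2 The Information Gain

**Lemma 5.** *Let $D$ lie in a ball of radius $\rho$, let $\Omega>0$, and let $m\ge e^2\rho\,\Omega$ be a positive integer. Then*

$$2\gamma_T(D)\le m^d\ln\Big(1+\frac{\kappa T}{\sigma^2}\Big)+\frac{\kappa T}{\sigma^2}\Big(e^{-2m}+\mathbb P(|\omega|>\Omega)\Big).$$

*Proof.* By stationarity we may centre the ball at the origin. Fix $p_1,\dots,p_T\in D$ and put $v=(e^{i\omega\cdot p_j})_{j\le T}\in\mathbb C^T$. Then $K=\kappa\,\mathbb E[vv^*]$ and $|v|^2=T$.

Let $V$ be the space of vectors $(q(p_j))_{j\le T}$, where $q$ ranges over complex polynomials of degree less than $m$. Its dimension $n$ is at most $m^d$.

If $|\omega|\le\Omega$, each real number $s=\omega\cdot p_j$ satisfies $|s|\le m/e^2$. Taylor's formula and $m!\ge(m/e)^m$ give

$$\Big|e^{is}-\sum_{l<m}\frac{(is)^l}{l!}\Big|\le\frac{|s|^m}{m!}\le e^{-m}.$$

Thus $\operatorname{dist}(v,V)^2\le Te^{-2m}$ when $|\omega|\le\Omega$. In all cases $\operatorname{dist}(v,V)^2\le T$.

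Choose an orthonormal basis $b_1,\dots,b_T$ of $\mathbb C^T$ whose first $n$ vectors span $V$. Hadamard's inequality says that the determinant of a positive definite matrix is at most the product of its diagonal entries. In this basis it yields

$$\ln\det(I+\sigma^{-2}K)\le\sum_{j=1}^T\ln\Big(1+\frac{\kappa}{\sigma^2}\mathbb E|b_j^*v|^2\Big)\le n\ln\Big(1+\frac{\kappa T}{\sigma^2}\Big)+\frac{\kappa}{\sigma^2}\,\mathbb E\operatorname{dist}(v,V)^2.$$

Here we used $|b_j^*v|^2\le T$ for $j\le n$ and $\ln(1+s)\le s$ for $j>n$. The two bounds on the distance finish the proof. ∎

Apply the lemma to $D=\mathcal C_T$ with $\rho=O(\ln T)$ and $m=\lceil e^2\rho\,\Omega+\ln T\rceil$. For $\Omega\ge1$ it gives

$$\gamma_T(\mathcal C_T)=O\Big(\Omega^d(\ln T)^{d+1}+T\,\mathbb P(|\omega|>\Omega)\Big),$$

with a constant independent of $\Omega$.

- For the SE kernel, take $\Omega=\sqrt{2d\ln T}/\ell$. The second term is at most $2d$, and the first is $O((\ln T)^{3d/2+1})$.
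- For the Matérn kernel, take $\Omega=T^{1/(2\nu+d)}$. The second term is $O(T^{d/(2\nu+d)})$, and the first is $T^{d/(2\nu+d)}(\ln T)^{d+1}$.

This completes the proof of Theorem 1. ∎

## Appendix B Proofs for Section 5.1

*Proof of Proposition 2.* The upper bound is part of Theorem 1. For the lower bound, set $\eta=\pi\ell\sqrt{d/\ln T}$ and $P=\eta\mathbb Z^d\cap\mathcal C_T$. The number of points of $P$ is $n=\Theta((\ln T)^{3d/2})$.

On the cube $B=[-\pi/\eta,\pi/\eta]^d$ we have $\ell^2|\omega|^2\le\ln T$. The density of $\omega$ is therefore at least $(\ell^2/2\pi)^{d/2}T^{-1/2}$ on $B$. The functions $e^{i\omega\cdot p}$, $p\in P$, are orthogonal on $B$, with squared norm $(2\pi/\eta)^d$. So the kernel matrix $K_P$ satisfies, for every $\alpha\in\mathbb R^P$,

$$\alpha^\top K_P\alpha=\kappa\,\mathbb E\Big|\sum_{p\in P}\alpha_pe^{i\omega\cdot p}\Big|^2\ge\kappa\Big(\frac{2\pi\ell^2}{\eta^2}\Big)^{d/2}T^{-1/2}|\alpha|^2.$$

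Since $\eta\to0$, all eigenvalues of $K_P$ are at least $\kappa T^{-1/2}$ for large $T$.

Repeat each point of $P$ exactly $q=\lfloor T/n\rfloor$ times. The nonzero eigenvalues of the resulting kernel matrix are $q$ times those of $K_P$. Adding points to reach a total of $T$ cannot decrease $\det(I+\sigma^{-2}K)$, because every pivot is at least one. Hence, for some $c>0$ and all large $T$,

$$\gamma_T(\mathcal C_T)\ge\frac n2\ln\big(1+\sigma^{-2}\kappa\,q\,T^{-1/2}\big)\ge c\,(\ln T)^{3d/2+1}.$$

By continuity of $k$, the supremum defining $\gamma_T(\mathcal C_T)$ is unchanged if repeated points are forbidden. ∎

*Proof of Corollary 3.* Let $e_1$ be the first coordinate vector and fix $M$. The events $E_j=\{f(je_1)>M\}$ have a common positive probability. Since $k$ vanishes at infinity, the covariance of the indicators of $E_i$ and $E_j$ tends to zero as $|i-j|\to\infty$. The variance of $n^{-1}\sum_{j\le n}\mathbf 1_{E_j}$ therefore tends to zero, and Chebyshev's inequality shows that some $E_j$ occurs almost surely. Taking $M=1,2,\dots$ gives $\sup_jf(je_1)=\infty$ almost surely.

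Let $z$ be the first point $je_1$ with $f(z)\ge f(x^*)+1$. Apply Theorem 1 with $z$ in place of $x^*$. With probability at least $1-\delta$, for all $T$ beyond a deterministic threshold,

$$R_T\le-T+\sum_{t\le T}\big(f(z)-f(x_t)\big)\le-T+\sqrt{C_1T\beta_T\gamma_T(\mathcal C_T)}.$$

The square root is deterministic and $o(T)$, so the right side is eventually negative. ∎

## Appendix C Proof of Proposition 4

Put $N_t=(dLt(1+\ln t))^2\ge1$ and $n_t=\lfloor N_t\rfloor\ge N_t/2$. The box $\mathcal X\cap\hat{\mathcal X}_t$ contains $c_t''$, and its sides are at most $w_i(2+\ln t)\le dL(1+\ln t)$. Divide it into $n_t^d$ equal cells, and let $G_t$ now consist of their centres together with $c_t''$. Every point of the box lies within $\ell_1$-distance

$$\frac{d^2L(1+\ln t)}{2n_t}\le\frac1{Lt^2}$$

of $G_t$.

The set $G_t\cup\{x_t\}$ is determined by the history and has at most $3N_t^d$ points. So (5) fails at one of these points, in some round, with probability at most

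$$\sum_t3N_t^de^{-\beta_t/2}=\frac{3\delta}{4}.$$

By (2), $f$ is $L$-Lipschitz on $\mathcal X$ in the $\ell_1$ norm except with probability $\delta/4$.

Outside these two events, (6) holds with $z_t$ a point of $G_t$ nearest to $x^*$ in $\ell_1$. Therefore

$$r_t\le L\|x^*-z_t\|_1+2\beta_t^{1/2}\sigma_{t-1}(x_t).$$

The first term is always at most $L\|x^*-c_t''\|_1$, and it is at most $t^{-2}$ for $t>T_0$. Summing over $t\le T$ and using (8) gives (4). ∎

## References

1. Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., Zandieh, A.: Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML (2017). arXiv:1804.09893
2. Baxter, B.J.C.: The interpolation theory of radial basis functions. PhD thesis, University of Cambridge (1992). arXiv:1006.2443
3. Curi, S., Berkenkamp, F., Krause, A.: Efficient model-based reinforcement learning through optimistic policy search and planning. NeurIPS (2020). arXiv:2006.08684
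4. Ha, H., Rana, S., Gupta, S., Nguyen, T., Tran-The, H., Venkatesh, S.: Bayesian optimization with unknown search space. NeurIPS (2019)
5. Janz, D., Akhavan, A., Tsybakov, A.B.: Maximum effective dimension and information gain. arXiv:2608.24450 (2026)
6. Maran, D., Szepesvári, C.: Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967 (2026)
7. Nguyen, Q.-A.H., Tran, H.T., Gupta, S., Le, D.D.: Designing search space for unbounded Bayesian optimization via transfer learning. ECML PKDD (2025)
8. Rasmussen, C.E., Williams, C.K.I.: Gaussian Processes for Machine Learning. MIT Press (2006)
9. Seeger, M.W., Kakade, S.M., Foster, D.P.: Information consistency of nonparametric Gaussian process methods. IEEE Trans. Inf. Theory **54**(5) (2008)
10. Shahriari, B., Bouchard-Côté, A., de Freitas, N.: Unbounded Bayesian optimization via regularization. AISTATS (2016)
11. Srinivas, N., Krause, A., Kakade, S.M., Seeger, M.W.: Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. IEEE Trans. Inf. Theory **58**(5), 3250–3265 (2012)
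12. Tran-The, H., Gupta, S., Rana, S., Ha, H., Venkatesh, S.: Sub-linear regret bounds for Bayesian optimisation in unknown search spaces. NeurIPS (2020). arXiv:2009.02539
13. Vakili, S., Khezeli, K., Picheny, V.: On information gain and regret bounds in Gaussian process bandits. AISTATS (2021). arXiv:2009.06966
14. Wang, H.: Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049 (2026)
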